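\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Differentially Private Persuasion of Many Receivers:\\ A Square-Root Law for Low-Rank Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that sends a differentially private signal to each of many advertisers can lose its guarantee if they compare notes. We determine the worst-case cost of preventing this when all parties share a prior over databases and payoffs are affine in $d$ real statistics of the database. The prior and the statistics are arbitrary.

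We show that any number of $\epsilon$-differentially private signaling schemes can be replaced by one joint scheme that gives each receiver exactly the same distribution of posterior means, and whose whole output has the pure and R\'enyi guarantees of only $O(d)$ $\epsilon$-private releases. In particular, for all $\delta$ at once, it is $(\epsilon',\delta)$-differentially private with
\[
\epsilon'=O\Big(\min\big\{d\epsilon,\ \epsilon\sqrt{d\ln(1/\delta)}+d\epsilon^2\big\}\Big).
\]
This is optimal up to a constant factor when $d$ is large, $\epsilon\le1$ and $\delta\le(\epsilon/25)^2$. As a consequence, the posterior mean of a single signal with this guarantee dominates, in convex order, that of every $\epsilon$-private signal. Exactness needs the original schemes to be purely private: for $(\epsilon,\delta)$-private schemes, exact replacement can force $\delta$ up to an inverse logarithm, even when $d=1$. The main tool is a bounded noise distribution for data-dependent zonotopes that loses no logarithmic factor.
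\end{abstract}

\section{Introduction}
An advertising platform rarely faces a single buyer. It informs thousands of advertisers about the same users, and it tailors each message to the decision that it hopes to influence. Pan, Wu, Xu and Zheng \cite{PWXZ} model this as Bayesian persuasion \cite{KG} under differential privacy \cite{DMNS}. In their multi-receiver program, the privacy constraint is imposed on each receiver's signal separately.

Users, however, are exposed to anyone who collects several messages. If $t$ signals are drawn independently and each is $\epsilon$-private, the guarantee for the collection deteriorates like $\epsilon\sqrt t$, even under approximate privacy. The platform could instead publish one noisy summary and derive all messages from it. For a single count under a symmetric prior, this can be done without loss in monotone decision problems \cite{GRS,SY}. For other statistics, different receivers may need different mechanisms \cite{BN}, and adding noise to the statistic may be suboptimal even for one receiver \cite{SY}.

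Yet the advertisers often care about the same few quantities, such as expected conversions in $d$ product categories, and differ only in how they value them. Similarly, the investors approached by a hospital may all look at the same few measures of a treatment's success. This suggests that the privacy cost of serving everyone should depend on $d$ and not on $t$.

In this paper, we prove that it does, and we find the dependence. When payoffs are affine in $d$ statistics, any number of $\epsilon$-private schemes can be served together at the privacy cost of $O(d)$ of them. The statistics may be nonlinear and highly sensitive, the agents' data may be correlated, and no receiver loses any utility.

\subsection{Outline of Main Results}
Throughout, there is a common prior and a statistic $g$ with values in $\R^d$. A replacement \emph{matches} a scheme if each signal keeps its probability and its posterior mean of $g$. If payoffs are affine in $g$ and receivers act on their own signals, matching preserves all best responses and all receivers' payoffs. It also preserves the sender's payoff if that is additive over receivers.

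Our first main result (Theorem~\ref{thm:main}) matches any family of $\epsilon$-private schemes by one joint scheme that is $O(d\epsilon)$-private and $(\alpha,O(\alpha d\epsilon^2))$-R\'enyi private for every $\alpha>1$. The pure bound is the easy part. The content of the theorem is the R\'enyi bound, which replaces the factor $d$ by $\sqrt d$ with no logarithmic loss. Applying it to all $\epsilon$-private schemes at once gives a single signal from which each of them can be matched by post-processing (Theorem~\ref{thm:universal}). These schemes depend on the prior, and we have not optimized the absolute constants, which are large.

Our second result (Theorem~\ref{thm:lower}) shows that the resulting tradeoff between $\epsilon'$ and $\delta$ is optimal up to a constant factor for $d\ge80$, $\epsilon\le 1$ and $\delta\le(\epsilon/25)^2$. The hard instance has independent uniform bits and linear statistics.

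Our third result (Theorem~\ref{thm:impossible}) separates pure from approximate privacy. Schemes that are $(\epsilon,\delta)$-private and use $k$ signals can be matched after a perturbation of size $k\delta/\epsilon$. Matching them exactly can require $\delta'=\Omega(\epsilon/\ln(1/\delta))$ for $\epsilon\le1$ and $\delta\le1/2$, however large $\epsilon'$ is. This happens already for $d=1$ and binary signals.

Finally, we show how to match approximately from samples of the prior, without enumerating databases and with the same privacy guarantee (Theorem~\ref{thm:alg}).

\subsection{Related Work}
Our model follows Pan et al.\ \cite{PWXZ}, who characterize the optimal private scheme for a given persuasion problem and compute it under symmetry assumptions. Schmutte and Yoder \cite{SY} study a designer whose interests agree with the receiver's. Persuasion with payoffs that depend on a posterior mean is well understood without privacy \cite{DM}. Strack and Yang \cite{StY} study it for signals that are independent of a protected attribute.

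The closest thread concerns universally optimal mechanisms. Ghosh, Roughgarden and Sundararajan \cite{GRS} show that for a count, the geometric mechanism is the best oblivious mechanism for all priors and monotone losses. Gupte and Sundararajan \cite{GS} give a collusion-resistant version for minimax users. Brenner and Nissim \cite{BN} rule out such mechanisms for sums and histograms. Zhang \cite{Zhang} fixes a local privacy budget and shows that one release about $K$ states can guarantee only a fraction $1/(2^{K-1}-1)$ of each receiver's value of information. We instead fix the prior and the statistics, keep all of the value, and ask how far the budget must grow. Composition theorems \cite{DRV,BS} answer this question with $t$ in place of $d$.

Our noise is a relative of the $K$-norm mechanism \cite{HT}, and its shape depends on the data, as the scale does in smooth sensitivity \cite{NRS}. For a fixed cube, the logarithmic loss of Gaussian noise was reduced by Steinke and Ullman \cite{SU} and removed by Dagan and Kur \cite{DK} and by Ghazi, Kumar and Manurangsi \cite{GKM}. We need to remove it for every zonotope, and to hide the zonotope itself.

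We borrow several tools: barycentric coordinates built from polar bodies \cite{JSWD}, Lewis weights \cite{Lewis} with the contraction argument of Cohen and Peng \cite{CP}, an inequality from Ball's work on zonoids \cite{Ball}, and Blackwell approachability \cite{Blackwell}. Theorem~\ref{thm:lower} is a Bayesian variant of the lower bounds for marginals in \cite{BUV,SU}. Theorem~\ref{thm:impossible} reduces from the interior point problem \cite{BNSV} and uses the Ramsey method of \cite{ALMM}.

\section{Model and Preliminaries}
\subsection{Basic Setting}
The \emph{state} $\theta\in\Theta\subseteq\{0,1\}^n$ records the types of $n$ agents and is drawn from a common prior $\mu$. Two states are \emph{adjacent} if they differ in one bit. Our upper bounds hold verbatim for any finite $\Theta$ with any symmetric adjacency relation.

A \emph{signaling scheme} is a map $\pi:\Theta\to\Delta(S)$ with $S$ finite. With $t$ receivers, a \emph{joint scheme} is a scheme $\rho$ whose signals are profiles $s=(s_1,\dots,s_t)\in S_1\times\dots\times S_t$. Receiver $i$ sees $s_i$, whose scheme is the marginal $\rho_i$, and chooses an action $a_i$ from a finite set to maximize the expectation of $u_i(a_i,\theta)$. We treat the pooling of signals as a threat to the agents' privacy; the receivers' actions are based on their own signals.

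Fix a statistic $g:\Theta\to\R^d$ with $d\ge1$, and write $\bar g=(1,g)\in\R^{d+1}$. The Euclidean norm is $|\cdot|$, and $O(\cdot)$ hides absolute constants only.

\subsection{Privacy Constraints}
\begin{definition}
A scheme $\pi$ is \emph{$(\epsilon,\delta)$-private} if $\pi(H|\theta)\le e^\epsilon\pi(H|\theta')+\delta$ for all $H\subseteq S$ and adjacent $\theta,\theta'$. It is \emph{$\epsilon$-private} if this holds with $\delta=0$. For $\alpha>1$, it is \emph{$(\alpha,\epsilon)$-R\'enyi private} \cite{Mironov} if $\sum_s\pi(s|\theta)^\alpha\pi(s|\theta')^{1-\alpha}\le e^{(\alpha-1)\epsilon}$ for all adjacent $\theta,\theta'$.
\end{definition}

For a joint scheme, these conditions refer to the whole profile.

\begin{definition}
A scheme is \emph{$k$-fold $\epsilon$-private} if it is $k\epsilon$-private and $(\alpha,\alpha k\epsilon^2/2)$-R\'enyi private for every $\alpha>1$.
\end{definition}

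These are the standard guarantees for $k$ independent $\epsilon$-private releases. By \cite[Proposition 1.3]{BS}, they imply $(\epsilon',\delta)$-privacy for every $\delta\in(0,1)$, with
\begin{equation}\label{eq:curve}
\epsilon'=\min\big\{k\epsilon,\ \epsilon\sqrt{2k\ln(1/\delta)}+k\epsilon^2/2\big\}.
\end{equation}
The function $x^\alpha y^{1-\alpha}$ is convex and lower semicontinuous. Hence the $k$-fold $\epsilon$-private schemes with a given signal set form a compact convex set.

\subsection{Sender's Objective}
The sender has chosen a scheme $\pi_i$ for each receiver and wants to keep its outcome.

\begin{definition}
A scheme $\tilde\pi$ \emph{matches} a scheme $\pi$ with the same signals if
\[
\E_{\theta\sim\mu}[\tilde\pi(s|\theta)\,\bar g(\theta)]=\E_{\theta\sim\mu}[\pi(s|\theta)\,\bar g(\theta)]\quad\text{for every signal }s.
\]
A joint scheme $\rho$ matches $\pi_1,\dots,\pi_t$ if each $\rho_i$ matches $\pi_i$.
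\end{definition}

Equivalently, each signal has the same probability and the same posterior mean of $g$ under both schemes. This determines the outcome under the following assumption.

\begin{assumption}\label{as:affine}
The sender's payoff is $\sum_iv_i(a_i,\theta)$. For each $i$ and $a$, both $u_i(a,\theta)$ and $v_i(a,\theta)$ are affine functions of $g(\theta)$, up to terms that do not depend on $a$.
\end{assumption}

For an additive sender, one can always take $d$ to be the dimension of the span of all these payoff functions. In this sense $d$ is the rank of the payoffs.

\section{The Privacy Cost of Many Receivers}\label{sec:results}
In this section, we state the upper bound and its consequences, and then show in what sense it cannot be improved. Theorem~\ref{thm:main} is proved in Section~\ref{sec:rounding}. The other missing proofs are in Appendix~\ref{app:results}.

\subsection{The Square-Root Law}
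\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every prior $\mu$, statistic $g:\Theta\to\R^d$ and $\epsilon>0$, any $\epsilon$-private schemes $\pi_1,\dots,\pi_t$ are matched by a joint scheme that is $Cd$-fold $\epsilon$-private.
\end{theorem}

The bound does not involve $t$, $n$, the number of signals or the sensitivity of $g$. Under Assumption~\ref{as:affine}, matching preserves the set of best responses to each signal and the resulting expected payoffs. This gives the following.

\begin{corollary}
Under Assumption~\ref{as:affine}, any payoffs of the sender and the receivers that are attainable with separately $\epsilon$-private signals are attained exactly by a $Cd$-fold $\epsilon$-private joint scheme.
\end{corollary}

The sender does not even need to know the receivers when she accesses the data. A \emph{garbling} of a scheme applies a random map to its signal, without looking at the state.

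\begin{theorem}\label{thm:universal}
For every $\mu$, $g:\Theta\to\R^d$ and $\epsilon>0$, there is a $Cd$-fold $\epsilon$-private scheme $\rho^\star$ such that every $\epsilon$-private scheme is matched by a garbling of $\rho^\star$.
\end{theorem}

Let $\nu$ be the law of the posterior mean of $g$ under $\rho^\star$. By Jensen's inequality, $\nu$ dominates in convex order the law of the posterior mean under any $\epsilon$-private scheme. Privacy and persuasion can therefore be handled one after the other. The sender draws $\rho^\star$ once and then solves an unconstrained persuasion problem with prior $\nu$ for each receiver. Under Assumption~\ref{as:affine}, she earns at least her $\epsilon$-private optimum.

\subsection{Lower Bounds}
The next theorem matches \eqref{eq:curve} with $k=Cd$, in both branches of the minimum. It also applies to Theorem~\ref{thm:universal}, because garblings of one signal form a joint scheme that is at least as private.

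\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For $d\ge80$ and $0<\epsilon\le1$, there are $n$, a linear statistic $g:\{0,1\}^n\to\R^d$ and $d$ $\epsilon$-private schemes such that, under the uniform prior, any $(\epsilon',\delta)$-private joint scheme that matches them with $0\le\delta\le(\epsilon/25)^2$ has
\[
\epsilon'\ge c\min\big\{d\epsilon,\ \epsilon\sqrt{d\ln(1/\delta)}+d\epsilon^2\big\}.
\]
\end{theorem}

\paragraph{Starting from approximate privacy}
Suppose that $\pi$ is $(\epsilon,\delta)$-private with $k$ signals, and that $\beta=k\delta/(e^\epsilon-1)\le1$. Replace its signal by a uniform one with probability $\beta$. The result is $\epsilon$-private, since $\delta+\beta/k=e^\epsilon\beta/k$. So our theorems apply to $\pi$ after a change of at most $\beta$ in total variation. This small change cannot be avoided.

\begin{theorem}\label{thm:impossible}
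Let $\epsilon,\delta>0$ and $k=2\lceil\epsilon^{-1}\ln(1+(e^\epsilon-1)/(2\delta))\rceil$. For every $\epsilon'<\infty$ and $\delta'<1/k$, there are $n$, a prior on $\Theta=\{0,1\}^n$, a statistic with $d=1$, and $n$ binary $(\epsilon,\delta)$-private schemes that no $(\epsilon',\delta')$-private joint scheme matches.
\end{theorem}

\section{Geometry of Jointly Private Signaling}\label{sec:rounding}
We now prove Theorem~\ref{thm:main}. A separation argument removes the prior and leaves a rounding problem. The proofs missing from this section are in Appendix~\ref{app:rounding}.

Attach a vector $c_{i,s}\in\R^D$ to each signal $s\in S_i$. For a profile $s$ and a state $\theta$, put
\[
c(s)=\sum_ic_{i,s_i},\qquad \bar c(\theta)=\sum_i\sum_{s\in S_i}\pi_i(s|\theta)\,c_{i,s}.
\]

\begin{theorem}[Private rounding]\label{thm:round}
For any $\epsilon$-private $\pi_1,\dots,\pi_t$ and vectors $c_{i,s}\in\R^D$, there is an $O(D)$-fold $\epsilon$-private joint scheme $\rho$ with $\E_{s\sim\rho(\cdot|\theta)}[c(s)]=\bar c(\theta)$ for every $\theta$.
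\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D=d+1$. As $\rho$ ranges over the joint schemes with the guarantee of Theorem~\ref{thm:round}, the arrays $(\E_\mu[\rho_i(s|\theta)\bar g(\theta)])_{i,s}$ form a compact convex set. If the array $(\E_\mu[\pi_i(s|\theta)\bar g(\theta)])_{i,s}$ lay outside it, some $(c_{i,s})$ would separate them. That is, every such $\rho$ would satisfy
\[
\E_\mu\ip{\bar g(\theta)}{\E_{s\sim\rho(\cdot|\theta)}[c(s)]}<\E_\mu\ip{\bar g(\theta)}{\bar c(\theta)}.
\]
Theorem~\ref{thm:round} gives a $\rho$ with equality.
\end{proof}

To prove Theorem~\ref{thm:round}, we treat each connected component of the adjacency graph separately. On a component, pure privacy makes each $\pi_i(s|\cdot)$ either always zero or always positive, and we discard signals of the first kind. Translating each family $(c_{i,s})_s$ and passing to a subspace, we may assume that the differences $c_{i,s}-c_{i,s'}$ span $\R^D$. This can only lower $D$. If $D=0$, a constant scheme works, so assume $D\ge1$. Let $K$ be the convex hull of the points $c(s)$.

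\subsection{Warm-up: Barycentric Coordinates}
For $\zeta$ in the interior of $K$, define $\ell_\zeta(y)=\max_s\ip{c(s)-\zeta}{y}$, which is positive for $y\ne0$. Draw $y\in\R^D$ with density proportional to $e^{-\ell_\zeta(y)}$, and output the first profile, in a fixed order, that maximizes $\ip{c(s)}y$. Call its law $W(\cdot|\zeta)$. These are the polar-body coordinates of \cite{JSWD}.

\begin{lemma}\label{lem:bary}
We have $\E_{s\sim W(\cdot|\zeta)}[c(s)]=\zeta$. If $\ell_{\zeta'}/\kappa\le\ell_\zeta\le\kappa\ell_{\zeta'}$, then $W(\cdot|\zeta)\le\kappa^{2D}W(\cdot|\zeta')$.
\end{lemma}
\begin{proof}
For almost every $y$, the gradient of $\ell_\zeta$ is $c(s)-\zeta$, where $s$ is the output. So the first claim is the identity $\int\nabla e^{-\ell_\zeta}=0$. On any cone $Q$, homogeneity shows that $\int_Qe^{-\ell_\zeta}$ and $\int_Qe^{-\ell_{\zeta'}}$ are within a factor $\kappa^D$. Apply this to $\R^D$ and to the cone of those $y$ that lead to $s$.
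\end{proof}

Note that
\[
\ell_{\bar c(\theta)}(y)=\sum_{i,s}\pi_i(s|\theta)\max_{s'\in S_i}\ip{c_{i,s'}-c_{i,s}}{y}
\]
has nonnegative terms, so it changes by a factor at most $e^\epsilon$ between adjacent states. Hence $W(\cdot|\bar c(\theta))$ is $2D\epsilon$-private, and all its R\'enyi divergences are at most $2D\epsilon$. This proves Theorem~\ref{thm:round} for $\epsilon\ge\epsilon_0$, for any absolute constant $\epsilon_0>0$.

For smaller $\epsilon$, we add noise to $\bar c(\theta)$ before applying $W$. The noise must have mean zero and must never leave $K$.

\subsection{A Data-Dependent Zonotope}
Let $j$ range over the triples $(i,s,s')$ with $c_{i,s}\ne c_{i,s'}$, and define
\[
\xi_j=c_{i,s}-c_{i,s'},\qquad p_j(\theta)=\pi_i(s|\theta)\pi_i(s'|\theta),\qquad
Z_\theta=\Big\{\sum_jh_jp_j(\theta)\xi_j:\ |h_j|\le1\Big\}.
\]
Each $p_j$ changes by a factor at most $e^{2\epsilon}$ between adjacent states. The zonotope $Z_\theta$ describes both the room available for noise and the change that must be hidden.

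\begin{lemma}\label{lem:zono}
We have $\bar c(\theta)+Z_\theta/2\subseteq K$. For adjacent states, $\bar c(\theta')-\bar c(\theta)\in(e^\epsilon-1)Z_\theta$.
\end{lemma}

There may be arbitrarily many generators $\xi_j$. Lewis weights assign them a total importance of $D$, in a way that is stable in $\theta$.

\begin{lemma}[\cite{Lewis,CP}]\label{lem:lewis}
For each $\theta$, there is a unique positive definite matrix $M$ with $M=\sum_jp_j\xi_j\xi_j^\top/(\xi_j^\top M^{-1}\xi_j)^{1/2}$. The weights $w_j=p_j(\xi_j^\top M^{-1}\xi_j)^{1/2}$ sum to $D$, and each changes by a factor at most $e^{4\epsilon}$ between adjacent states.
\end{lemma}

\subsection{Smooth Noise that Fits}
Gaussian noise with covariance $M$ is the natural candidate. However, if $Z_\theta$ is a cube, it has to be shrunk by a factor of order $\sqrt{\ln D}$ to fit. We avoid this loss by combining many norms.

Write $\|h\|_q=(\sum_j(w_j/D)|h_j|^q)^{1/q}$, which increases with $q$. Let $m$ be the least integer with $2^m\ge2+\log_2D$. Say that $h$ \emph{represents} $z$ if $z=\sum_jh_jp_j\xi_j$. Define
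\[
\Psi_\theta(h)=D\sum_{k=1}^m4^{-k}\|h\|_{2^k}^2,\qquad F_\theta(z)=\min\{\Psi_\theta(h):h\text{ represents }z\}.
\]
The square of the $2^k$-norm has smoothness of order $2^k$, so the coefficients $4^{-k}$ keep the total smoothness at $O(D)$. The next lemma shows that they are still large enough to control the top norm.

\begin{lemma}\label{lem:fit}
(a) If $h$ represents $z$, then $z\in3\|h\|_{2^m}Z_\theta$.

(b) There is an absolute constant $R$ with the following property. If $z$ has density proportional to $e^{-F_\theta}$, then with probability at least $1/2$, we have $F_\theta(z)\le2D$ and the minimizing $h$ satisfies $\|h\|_{2^m}\le R$.
\end{lemma}

To prove (b), we clip $h$ whenever one norm noticeably exceeds the previous one. At level $k$, this lowers $\Psi_\theta$ by $D2^{-O(k)}$. It moves $z$ so little that the cost in entropy is far smaller.

\paragraph{The rounding scheme}
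Let $L=12(R+4)$ and
\[
G_\theta(z)=\min\big\{\Psi_\theta(h)+D(\|h\|_{2^m}-R)_+^2:\ h\text{ represents }z\big\}.
\]
In state $\theta$, draw $z$ with density proportional to $e^{-G_\theta}$ on $\{G_\theta\le16D\}$. Then output a profile drawn from $W(\cdot\,|\,\bar c(\theta)+z/L)$.

On the support of $z$, the minimizer has $\|h\|_{2^m}\le R+4$. So $z/L\in Z_\theta/4$ by Lemma~\ref{lem:fit}(a), and $\bar c(\theta)+z/L$ is interior to $K$ by Lemma~\ref{lem:zono}. Since $G_\theta$ is even, Lemma~\ref{lem:bary} gives $\E[c(s)]=\bar c(\theta)$. The following lemma therefore completes the proof of Theorem~\ref{thm:round}.

\begin{lemma}\label{lem:private}
There is an absolute constant $\epsilon_0>0$ such that for $\epsilon\le\epsilon_0$, this scheme is $O(D)$-fold $\epsilon$-private.
\end{lemma}

The proof joins two adjacent states by a path along which the potential is both smooth and jointly convex. Smoothness controls the ratio of the unnormalized densities, and convexity controls the normalizing constants. The two supports differ slightly, and the final application of $W$ hides this difference.

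\section{Algorithmics of Jointly Private Signaling}
The separation argument works in a space whose dimension is exponential in $n$. The rounding scheme, in contrast, needs only the probabilities $\pi_i(\cdot|\theta)$ at the given state. It computes Lewis weights and draws from at most two log-concave densities in dimension at most $d+1$. We count one such run as a \emph{rounding call}, and do not analyze its bit complexity.

\begin{theorem}\label{thm:alg}
Let $\pi_1,\dots,\pi_t$ be $\epsilon$-private. Suppose that we can sample from $\mu$ and evaluate $g(\theta)$ and each $\pi_i(\cdot|\theta)$. For every $N\ge1$, there is a $Cd$-fold $\epsilon$-private joint scheme $\rho$ that runs with at most $N$ samples and $N$ rounding calls and satisfies
\[
\sum_{i,s}\big|\E_\mu[(\pi_i(s|\theta)-\rho_i(s|\theta))\,\bar g(\theta)]\big|^2\le\frac{2t\,\E_\mu|\bar g|^2}{N}.
\]
\end{theorem}
\begin{proof}
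Start from $c^0=0$. In round $l$, draw $\theta^l\sim\mu$, obtain a profile $s^l$ by rounding at $\theta^l$ with the vectors $c^{l-1}$, and set
\[
c^l_{i,s}=c^{l-1}_{i,s}+\big(\pi_i(s|\theta^l)-\mathbf 1[s^l_i=s]\big)\bar g(\theta^l).
\]
The increment has squared norm at most $2t|\bar g(\theta^l)|^2$. Its inner product with $c^{l-1}$ has mean zero by Theorem~\ref{thm:round}. Hence $\E|c^N|^2\le2tN\,\E_\mu|\bar g|^2$.

The scheme $\rho$ picks $l\le N$ uniformly, simulates $l-1$ rounds, and rounds at the true state with $c^{l-1}$. It is a mixture of rounding schemes with weights that do not depend on the true state, so it has their privacy guarantee. Its array of errors is $\E[c^N]/N$, and Jensen's inequality gives the bound.
\end{proof}

\section{Conclusion}
When payoffs are affine in $d$ statistics, any number of purely private signals can be delivered together at the privacy cost of $O(d)$ of them, with each receiver's outcome unchanged. In the worst case this order is necessary. Two directions remain. One is to find constants small enough for practice. The other is to decide whether the same law holds exactly, in every dimension, when the original schemes are only R\'enyi private.

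\appendix
\section{Missing Proofs in Section~\ref{sec:results}}\label{app:results}

\subsection{Proof of Theorem~\ref{thm:universal}}
The functions $f\ge0$ on $\Theta$ with $f(\theta)\le e^\epsilon f(\theta')$ for all adjacent states form a polyhedral cone. Let $f_1,\dots,f_N$ be nonzero generators. The set $\{\lambda\ge0:\sum_j\lambda_jf_j\equiv1\}$ is a polytope, with vertices $\lambda^1,\dots,\lambda^t$. Let $\rho^\star$ be given by Theorem~\ref{thm:main} for the schemes $\pi_i(j|\theta)=\lambda^i_jf_j(\theta)$.

Any $\epsilon$-private scheme has the form $\pi(s|\cdot)=\sum_j\beta_{sj}f_j$ with $\beta\ge0$. The vector $\lambda_j=\sum_s\beta_{sj}$ lies in the polytope, so it is a convex combination $\sum_i\gamma_i\lambda^i$. Thus $\pi$ can be run as follows: draw $i$ from $\gamma$, draw $j$ from $\pi_i(\cdot|\theta)$, and output $s$ with probability $\beta_{sj}/\lambda_j$ (arbitrarily if $\lambda_j=0$). Replacing $\pi_i$ by $\rho^\star_i$ gives a garbling of $\rho^\star$. It matches $\pi$, because matching is a linear condition. \qed

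\subsection{Proof of Theorem~\ref{thm:lower}}
Split the agents into $2^d$ groups of equal size, indexed by $\{\pm1\}^d$. Let $g(\theta)=\sum_l\theta_l\sigma(l)$, where $\sigma(l)$ is the group of agent $l$. Scheme $i$ adds two-sided geometric noise with ratio $e^{-\epsilon}$ to $g_i(\theta)$ and clips the result to $[-n,n]$. It is $\epsilon$-private, and its mean squared error is at most $1/(2\sinh^2(\epsilon/2))\le2/\epsilon^2$. Matching preserves $\E[s_i^2-2s_ig_i]$. So the profile $s$ of a matching joint scheme satisfies $\E|s-g(\theta)|^2\le2d/\epsilon^2$.

Set
\[
A=10\sqrt d/\epsilon,\quad \kappa=d\epsilon^2/6400,\quad \ell=\tfrac12\ln(1/\delta),\quad r=\min\{\lceil\sqrt{\ell/\kappa}\,\rceil,\lfloor10/\epsilon\rfloor\},
\]
with $\ell=\infty$ if $\delta=0$. Then $r^2\kappa\ge\min\{\ell,81d/6400\}\ge1$, and so $r\sqrt d\le A\le rd/2$.

Let $\sigma\in\{\pm1\}^d$ be uniform and independent of $(\theta,s)$. By Markov's inequality, each of the events $|s-g(\theta)|>A$ and $|\ip{s-g(\theta)}\sigma|>A$ has probability at most $0.02$.

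Obtain $\theta'$ from $\theta$ by changing $r$ random zeros in group $\sigma$ to ones, or put $\theta'=\theta$ if there are too few. This shifts a binomial count by $r\le10/\epsilon$. As the groups grow, $(\theta',\sigma)$ therefore approaches $(\theta,\sigma)$ in total variation, and $g(\theta')=g(\theta)+r\sigma$ with probability tending to one. So for large $n$, a profile drawn at $\theta'$ lies in
\[
H=\{s:\ |s-g(\theta)|\le2A,\ \ip{s-g(\theta)}\sigma\ge rd/2\}
\]
with probability at least $0.9$. A profile drawn at $\theta$ lies in $H$ with probability at most $e^{-r^2d^2/(32A^2)}=e^{-2r^2\kappa}$, by Hoeffding's inequality for $\sigma$. Applying privacy $r$ times gives
\[
0.9\le e^{r\epsilon'-2r^2\kappa}+re^{(r-1)\epsilon'}\delta.
\]

If the first term is at least $0.45$, then $r\epsilon'\ge2r^2\kappa-1\ge r^2\kappa$. Otherwise $\delta>0$ and $e^{(r-1)\epsilon'}\ge0.045\epsilon/\delta\ge e^\ell$. Then $r\ge2$ and $\epsilon'\ge\ell/(r-1)\ge(r-1)\kappa$. In both cases,
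\[
\epsilon'\ge\frac{r\kappa}2\ge\frac12\min\big\{\max\{\sqrt{\ell\kappa},\kappa\},\ 9\kappa/\epsilon\big\},
\]
which is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:impossible}}
\paragraph{The schemes}
Identify states with subsets of $\{1,\dots,n\}$. Let $\omega_1,\dots,\omega_k$ be probabilities with $\omega_r$ proportional to $e^{\epsilon\min(r-1,k-r)}$. The choice of $k$ gives $\omega_1=\omega_k\le\delta$. Put $\Phi(N)=\sum_{r\le\min(N,k)}\omega_r$. Then $\Phi(N+1)\le e^\epsilon\Phi(N)+\delta$, and symmetrically $1-\Phi(N)\le e^\epsilon(1-\Phi(N+1))+\delta$. So the scheme $\pi_j$ that outputs $1$ with probability $\Phi(|\theta\cap[j,n]|)$ is $(\epsilon,\delta)$-private.

Fix $0<\beta<1-k\delta'$, and let $A=1+2/\beta$ and $Q=2+A^n$. Let $g(\theta)=Q^{\max\theta}$, with $\max\emptyset=0$. Suppose, for contradiction, that for every $n$ and every prior some $(\epsilon',\delta')$-private joint scheme matches $\pi_1,\dots,\pi_n$.

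\paragraph{Matching finds an interior point}
Define the loss of a profile by
\[
\sum_jA^{-j}\,|g(\theta)-Q^j/2|\cdot\mathbf 1\big[s_j\ne\mathbf 1[j\le\max\theta]\big].
\]
Its $j$th term equals $A^{-j}[(g-Q^j/2)_+-s_j(g-Q^j/2)]$, so matching preserves the expected loss.

Let $\theta$ have $k$ elements, and put $U(\theta)=g(\theta)A^{-\min\theta}$. The original schemes err only when $\min\theta<j\le\max\theta$, so their loss is at most $U/(A-1)=\beta U/2$. For any profile, let $J=\max\{j:s_j=1\}$. If $J<\min\theta$, the term $j=\min\theta$ is at least $U/2$. If $J>\max\theta$, the term $j=J$ is at least $A^{-n}(Q/2-1)g\ge U/2$.

Given a distribution $\nu$ on $k$-sets, take $\mu$ proportional to $\nu/U$. By Markov's inequality, the matching scheme has $J\in[\min\theta,\max\theta]$ with probability at least $1-\beta$ for $\theta\sim\nu$. By the minimax theorem, a single $(\epsilon',\delta')$-private scheme achieves this on every $k$-set.

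\paragraph{No private scheme does}
Fix $\gamma>0$. Color each $(k+1)$-set $T$ by the numbers $\lfloor\Pr[J\le z\mid\theta]/\gamma\rfloor$ for $z\in T$ and $\theta\subseteq T\setminus\{z\}$, indexed by positions in $T$. The number of colors is bounded independently of $n$. For large $n$, Ramsey's theorem gives $z_1<\dots<z_{3k+2}$ all of whose $(k+1)$-subsets have the same color.

Let $\theta=\{z_3,z_6,\dots,z_{3k}\}$. For $1\le i<k$, comparing $\theta\cup\{z_{3i+1}\}$ with $\theta\cup\{z_{3i+2}\}$ shows that $\Pr[z_{3i+1}<J\le z_{3i+2}\mid\theta]\le\gamma$. For $1\le i\le k$, let $\theta^i=\theta\setminus\{z_{3i}\}$. Comparing the two sets $\theta^i\cup\{z_{3i\pm1},z_{3k+2}\}$ shows that $\Pr[z_{3i-1}<J\le z_{3i+1}\mid\theta^i]\le\gamma$. By privacy, this event has probability at most $e^{\epsilon'}\gamma+\delta'$ at $\theta$.

These intervals cover $[\min\theta,\max\theta]$, so $1-\beta\le k\delta'+k(e^{\epsilon'}+1)\gamma$. This is false for small $\gamma$. \qed

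\section{Missing Proofs in Section~\ref{sec:rounding}}\label{app:rounding}

\subsection{Proof of Lemma~\ref{lem:zono}}
Let $|h_j|\le1/2$, and put $h_{i,s,s'}=0$ when $c_{i,s}=c_{i,s'}$. Then
\[
q_i(s)=\pi_i(s|\theta)\Big(1+\sum_{s'}\pi_i(s'|\theta)(h_{i,s,s'}-h_{i,s',s})\Big)
\]
is a probability vector for each $i$. Hence $\bar c(\theta)+\sum_jh_jp_j\xi_j=\sum_{i,s}q_i(s)c_{i,s}$ lies in $K$.

Next, $\bar c(\theta')-\bar c(\theta)=\sum_{j=(i,s,s')}\pi_i(s|\theta')\pi_i(s'|\theta)\xi_j$. Since $\sum_jp_j\xi_j=0$, this vector is represented at $\theta$ by $h_j=\pi_i(s|\theta')/\pi_i(s|\theta)-1$, and $|h_j|\le e^\epsilon-1$. \qed

\subsection{Proof of Lemma~\ref{lem:lewis}}
Let $\Lambda_p(M)$ be the right-hand side of the equation for $M$. This map is monotone in the semidefinite order and satisfies $\Lambda_p(\kappa M)=\sqrt\kappa\,\Lambda_p(M)$. It therefore contracts the complete metric $\mathrm{dist}(M,M')=\min\{r\ge0:e^{-r}M\preceq M'\preceq e^rM\}$ by a factor $1/2$, and has a unique fixed point. Multiplying the equation by $M^{-1}$ and taking traces gives $\sum_jw_j=D$.

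The fixed points at adjacent states satisfy $\mathrm{dist}(M,M')\le2\epsilon+\mathrm{dist}(M,M')/2$, so their distance is at most $4\epsilon$. Each of the two factors of $w_j$ thus changes by a factor at most $e^{2\epsilon}$. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}
We drop $\theta$ from the notation. The statement is invariant under linear changes of coordinates, so assume that $M$ is the identity. Then $p_j\xi_j=w_je_j$ for unit vectors $e_j$, and $\sum_jw_je_je_j^\top$ is the identity. Let $B$ be the Euclidean unit ball. We have
\begin{equation}\label{eq:iso}
\Big|\sum_jh_jw_je_j\Big|^2\le\sum_jw_jh_j^2,\qquad B\subseteq Z.
\end{equation}
The first follows from Cauchy--Schwarz, and the second from $z=\sum_j\ip z{e_j}w_je_j$.

Suppose that $h$ represents $z$. Clip the entries of $h$ to $[-T,T]$, where $T=\kappa\|h\|_q$ and $q\ge2$, and let the result represent $\bar z$. By \eqref{eq:iso},
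\begin{equation}\label{eq:clip}
|z-\bar z|^2\le\sum_{|h_j|>T}w_jh_j^2\le D\|h\|_q^2\,\kappa^{2-q}.
\end{equation}
With $q=2^m$ and $\kappa=2$, this gives $z\in2\|h\|_qZ+\|h\|_qB$, which proves (a). For (b) we need a covering bound.

\begin{lemma}\label{lem:cover}
For $\gamma>0$, the ball $\gamma\sqrt D\,B$ is covered by at most $\exp(8\gamma^{2/3}D)$ translates of $Z$.
\end{lemma}
\begin{proof}
Steiner's formula for a zonotope \cite{Schneider} reads
\[
\vol(Z+rB)=\sum_{k=0}^D\omega_kr^kV_{D-k},\qquad V_i=2^i\sum_{|J|=i}[e_J]\prod_{j\in J}w_j.
\]
Here $\omega_k\le(2\pi e/k)^{k/2}$ is the volume of the unit $k$-ball, and $[e_J]$ is the $i$-dimensional volume of the parallelotope spanned by $(e_j)_{j\in J}$. For any subspace $H$ of dimension $i$,
\[
\sum_jw_j\,\mathrm{dist}(e_j,H)\ge\sum_jw_j\,\mathrm{dist}(e_j,H)^2=D-i.
\]
Hence $(i+1)V_{i+1}\ge2(D-i)V_i$, and so $V_{D-k}\le2^{-k}\binom Dk\vol(Z)$.

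Take a maximal family of disjoint translates of $Z/2$ with centers in $\gamma\sqrt DB$. The translates of $Z$ with these centers cover the ball. Their number is at most
\[
\frac{\vol(Z+2\gamma\sqrt DB)}{\vol(Z)}\le\sum_k\binom Dk\omega_k(\gamma\sqrt D)^k\le1+\sum_{k\ge1}\Big(\frac Ak\Big)^{3k/2}\le\Big(\sum_{k\ge0}\frac{A^k}{k!}\Big)^{3/2}=e^{3A/2},
\]
where $A=(e\sqrt{2\pi e}\,\gamma)^{2/3}D\le5.1\gamma^{2/3}D$.
\end{proof}

We now prove (b). The function $\sqrt F$ is a norm, and $F\le D$ on $Z$. By homogeneity $\E F(z)=D/2$, so $F(z)\le2D$ with probability at least $3/4$. Let $h$ be the minimizer for $z$, which is unique by strict convexity, and write $N_k=\|h\|_{2^k}$. When $F(z)\le2D$, we have $N_k\le2^{k+1}$ for all $k\le m$.

For $k<m$, put $\eta_k=2^{-k/2}$. Call $z$ \emph{$k$-bad} if
\[
F(z)\le2D\quad\text{and}\quad N_{k+1}>(1+\eta_k)N_k+\eta_k.
\]
For such $z$, clip $h$ at $T=(1+\eta_k)N_k$. No norm increases, and $N_{k+1}^2$ drops by at least $\eta_k^2$. Together with \eqref{eq:clip}, this gives
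\[
F(\bar z)\le F(z)-\tfrac14\,8^{-k}D,\qquad|z-\bar z|\le\gamma_k\sqrt D,\qquad\text{where }\gamma_k=2^{k+1}(1+\eta_k)^{1-2^{k-1}}.
\]
The sequence $\gamma_k$ decays faster than any exponential. Fix an absolute $k_0$ such that $12\gamma_k^{1/3}\le8^{-k-1}$ for all $k\ge k_0$.

Let $k\ge k_0$. By Lemma~\ref{lem:cover} applied with $\sqrt{\gamma_k}$, there is a set $X$ of at most $\exp(8\gamma_k^{1/3}D)$ points with $\gamma_k\sqrt DB\subseteq X+\sqrt{\gamma_k}Z$. So every $k$-bad $z$ has some $x\in X$ with $z-x\in\bar z+\sqrt{\gamma_k}Z$. For this $x$,
\[
F(z-x)\le\big(\sqrt{F(\bar z)}+\sqrt{\gamma_kD}\big)^2\le F(z)-\tfrac14\,8^{-k}D+4\sqrt{\gamma_k}\,D.
\]
Each function $e^{-F(\cdot-x)}$ has the same integral as $e^{-F}$. Therefore
\[
\Pr[z\text{ is $k$-bad}]\le|X|\exp\big(4\sqrt{\gamma_k}\,D-\tfrac14\,8^{-k}D\big)\le\exp(-8^{-k-1}D).
\]

The sum over $k_0\le k<m$ is at most $m\exp(-8^{-m}D)$. Since $8^m=O(\ln^3(2D))$, this is at most $1/4$ for all $D$ above an absolute constant. We enlarge $k_0$ so that the sum is empty for the remaining $D$.

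With probability at least $1/2$, then, $F(z)\le2D$ and $N_{k+1}+1\le(1+\eta_k)(N_k+1)$ for all $k_0\le k<m$. On this event $N_m\le R$, where $R=(2^{k_0+1}+1)\prod_{k\ge1}(1+\eta_k)<\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:private}}
Fix adjacent states $\theta$ and $\theta'$, and use primes for quantities at $\theta'$. Under both states, write the point passed to $W$ as $\bar c(\theta)+z/L$. By Lemma~\ref{lem:zono}, $L(\bar c(\theta')-\bar c(\theta))=\sum_jb_j\xi_j$ with $|b_j|=O(\epsilon)p_j$. Put
\[
G_0(z)=G_\theta(z),\qquad G_1(z)=G_{\theta'}\Big(z-\sum_jb_j\xi_j\Big),\qquad\Omega_\tau=\{G_\tau\le16D\}\quad(\tau=0,1).
\]
Then $z$ has density proportional to $e^{-G_0}$ on $\Omega_0$ under $\theta$, and to $e^{-G_1}$ on $\Omega_1$ under $\theta'$. Every estimate below also holds with the two states exchanged.

\paragraph{Step 1: a convex path}
Let $r_{jk}=p_j^2(D/w_j)^{2/2^k}$. By Lemma~\ref{lem:lewis}, there is a constant multiple $\bar\epsilon$ of $\epsilon$ that bounds all the numbers $|r'_{jk}/r_{jk}-1|$ and $|b_j|/p_j$. Take $\epsilon_0$ so small that $\bar\epsilon\le1/2$. For $|\tau|\le1/(2\bar\epsilon)$, let $r_{jk}(\tau)=(1-\tau)r_{jk}+\tau r'_{jk}$, which is at least $r_{jk}/2$. For a coefficient vector $x$, define
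\[
y_k(\tau)=\Big(\frac{x_j-\tau b_j}{\sqrt{r_{jk}(\tau)}}\Big)_j,\qquad N_k(\tau)=|y_k(\tau)|_{2^k},\qquad\Psi_\tau(x)=D\sum_{k=1}^m4^{-k}N_k(\tau)^2,
\]
where $|\cdot|_q$ is the unweighted $\ell_q$ norm. Let $F_\tau(z)=\min\{\Psi_\tau(x):\sum_jx_j\xi_j=z\}$ and $I_\tau=\int e^{-F_\tau}$.

Here $N_k(0)$ is the weighted norm at $\theta$ of $(x_j/p_j)_j$, and $N_k(1)$ is the weighted norm at $\theta'$ of $((x_j-b_j)/p'_j)_j$. So $F_0=F_\theta$, the function $F_1$ is a translate of $F_{\theta'}$, and
\[
G_\tau(z)=\min\Big\{\Psi_\tau(x)+D(N_m(\tau)-R)_+^2:\ \sum_jx_j\xi_j=z\Big\}\qquad(\tau=0,1).
\]

Each function $(x_j-\tau b_j)^2/r_{jk}(\tau)$ is nonnegative and jointly convex in $(x,\tau)$, and $N_k(\tau)^2$ is the $\ell_{2^{k-1}}$ norm of these functions. Hence $\Psi_\tau(x)$ is jointly convex, and so is $F_\tau(z)$ in $(z,\tau)$. By Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are log-concave,
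\begin{equation}\label{eq:prekopa}
I_{-\lambda}\,I_1^\lambda\le I_0^{1+\lambda}\qquad\text{for }0\le\lambda\le1/(2\bar\epsilon).
\end{equation}
Also, $F_\theta$ and $F_{\theta'}$ are homogeneous of degree two and within a factor $1+O(\epsilon)$ of each other. Thus $|\ln(I_1/I_0)|=O(D\epsilon)$.

\paragraph{Step 2: smoothness}
Let $z\in\Omega_0$, and let $x$ attain $G_0(z)$. Then $N_k(0)\le N_m(0)\le R+4$. Fix $k$, write $q=2^k$ and $y=y_k$, and use dots for derivatives in $\tau$. Coordinatewise, with $r=r_{jk}(\tau)$,
\[
\dot y=-\frac b{\sqrt r}-\frac{\dot r}{2r}\,y,\qquad\ddot y=\frac{\dot r}r\cdot\frac b{\sqrt r}+\frac{3\dot r^2}{4r^2}\,y.
\]
We have $|\dot r/r|\le2\bar\epsilon$. Since $\sum_jw_j/D=1$, we also have $|b/\sqrt r|_q\le\sqrt2\,\bar\epsilon$. So along the whole path, $|y|_q=O(1)$, $|\dot y|_q=O(\epsilon)$ and $|\ddot y|_q=O(\epsilon^2)$. In particular, $|N_k(1)-N_k(0)|\le\epsilon_1$ for all $k$, for some $\epsilon_1=O(\epsilon)$. Therefore
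\begin{equation}\label{eq:lip}
G_1(z)\le G_0(z)+16D\eta\quad\text{on }\Omega_0,\qquad\text{for some }\eta=O(\epsilon).
\end{equation}
Take $\epsilon_0$ so small that $\eta\le1/2$.

The function $|\cdot|_q^2$ is continuously differentiable. Away from the origin, its second derivative in a direction $v$ is at most $2(q-1)|v|_q^2$, by H\"older's inequality. So the second derivative of $N_k(\tau)^2$ is at most $2(q-1)|\dot y|_q^2+2|y|_q|\ddot y|_q=O(2^k\epsilon^2)$. Summing with the weights $D4^{-k}$ bounds the second derivative of $\Psi_\tau(x)$ by $O(D\epsilon^2)$. For $0\le\lambda\le1/(2\bar\epsilon)$, Taylor's theorem gives
\[
\Psi_{-\lambda}(x)+\lambda\Psi_1(x)-(1+\lambda)\Psi_0(x)\le O(\lambda(\lambda+1)D\epsilon^2).
\]
For the penalty, put $a=(N_m(0)-R)_+$. Then
\[
\lambda(a+\epsilon_1)^2-(1+\lambda)a^2=\lambda(\lambda+1)\epsilon_1^2-(a-\lambda\epsilon_1)^2\le\lambda(\lambda+1)\epsilon_1^2.
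\]
The vector $x$ is feasible for both $G_1(z)$ and $F_{-\lambda}(z)$, so
\begin{equation}\label{eq:second}
\lambda G_1(z)-(1+\lambda)G_0(z)\le-F_{-\lambda}(z)+O(\lambda(\lambda+1)D\epsilon^2)\quad\text{on }\Omega_0.
\end{equation}

\paragraph{Step 3: the boundary}
Let $\Omega=\Omega_0\cap\Omega_1$. By \eqref{eq:lip}, $G_0>16D(1-\eta)\ge8D$ on $\Omega_0\setminus\Omega$. Since $G_0$ is convex and $G_0(0)=0$, this set is disjoint from $(1-\eta)\Omega_0$, so its volume is at most $D\eta\vol(\Omega_0)$. For the same reason, $G_0\le D$ on $\Omega_0/16$. Hence
\[
\Pr[z\notin\Omega\mid\theta]\le D\eta\,(16e^{-7})^D\le\eta\,9^{-D}.
\]

Every point $\zeta$ passed to $W$ under $\theta$ lies in $\bar c(\theta)+Z_\theta/4$. Because $\bar c(\theta)+Z_\theta/2\subseteq K$, such a point satisfies $\frac12\ell_{\bar c(\theta)}\le\ell_\zeta\le\frac32\ell_{\bar c(\theta)}$. By Lemma~\ref{lem:bary}, any two of the laws $W(\cdot|\zeta)$ are within a factor $9^D$.

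Let $P_0$ and $P_1$ be the laws of the output profile at $\theta$ and $\theta'$. Let $\tilde P_0$ and $\tilde P_1$ be the same laws conditioned on $z\in\Omega$. The last two paragraphs give
\begin{equation}\label{eq:core}
(1-\eta)\tilde P_\tau\le P_\tau\le(1+\eta)\tilde P_\tau\qquad(\tau=0,1).
\end{equation}

\paragraph{Step 4: the common support}
Put $f_\tau=e^{-G_\tau}/I_\tau$ and $m_\tau=\int_\Omega f_\tau\le1$ for $\tau=0,1$. On the event of Lemma~\ref{lem:fit}(b), we have $G_\tau=F_\tau\le2D$. So $\int_{\Omega_\tau}f_\tau\ge1/2$, and Step 3 gives $m_\tau\ge1/4$.

By \eqref{eq:lip} and Step 1, $|\ln(f_0/f_1)|=O(D\epsilon)$ on $\Omega$. The same bound follows for $|\ln(m_0/m_1)|$. With \eqref{eq:core}, this proves that the scheme is $O(D\epsilon)$-private.

Next, let $\sigma^2=D\epsilon^2$. For all $\lambda\ge0$,
\[
\int_\Omega f_0^{1+\lambda}f_1^{-\lambda}\le A_\lambda,\qquad\text{where }A_\lambda=\exp\big(O(\lambda(\lambda+1)\sigma^2)\big).
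\]
For $\lambda\le1/(2\bar\epsilon)$, this follows from \eqref{eq:second} and \eqref{eq:prekopa}. For larger $\lambda$, it follows from the pointwise bound, since then $\lambda D\epsilon=O(\lambda^2\sigma^2)$. Exchanging the states and applying Jensen's inequality gives $m_1^{1+\lambda}m_0^{-\lambda}\le A_\lambda$. Therefore
\[
\int_\Omega\Big(\frac{f_0}{m_0}\Big)^{1+\lambda}\Big(\frac{f_1}{m_1}\Big)^{-\lambda}\le\frac{A_\lambda^2}{m_0m_1}\le16A_\lambda^2.
\]
By the data processing inequality, the same bound holds for $\tilde P_0$ and $\tilde P_1$. Using \eqref{eq:core} and $\lambda\epsilon\le1+\lambda^2\sigma^2$, we obtain
\begin{equation}\label{eq:mgf}
\Gamma(\lambda):=\sum_sP_0(s)^{1+\lambda}P_1(s)^{-\lambda}\le\exp\big(O(1+\lambda(\lambda+1)\sigma^2)\big)\qquad\text{for all }\lambda\ge0.
\end{equation}

\paragraph{Step 5: removing the additive constant}
We must show that the R\'enyi divergence $\lambda^{-1}\ln\Gamma(\lambda)$ is $O((1+\lambda)\sigma^2)$. It is nondecreasing in $\lambda$, so we may assume $\lambda\ge1$. If $\lambda\sigma\ge1$, the claim follows from \eqref{eq:mgf}.

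Otherwise $1\le\lambda<1/\sigma$. Let $Y=\ln(P_0(s)/P_1(s))$ for $s\sim P_0$, so that $\E e^{-Y}=1$. Expanding the exponentials gives
\[
\Gamma(\lambda)-1=\E\big[e^{\lambda Y}-1+\lambda(e^{-Y}-1)\big]\le2\sum_{l\ge2}\frac{\lambda^l\,\E|Y|^l}{l!}\le2\lambda^2\sigma^2\,\E e^{|Y|/\sigma}.
\]
By \eqref{eq:mgf} at $\lambda=1/\sigma$, we have $\E e^{Y/\sigma}=O(1)$. By the same bound at $\lambda=1/\sigma-1$ with the states exchanged, $\E e^{-Y/\sigma}=O(1)$. Hence $\ln\Gamma(\lambda)=O(\lambda^2\sigma^2)$.

The scheme is thus $(\alpha,O(\alpha D\epsilon^2))$-R\'enyi private for every $\alpha>1$. \qed

\end{document}
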